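# Discrimination-Free Insurance Pricing without Anchor Points: Identification and Minimax Rates for Multiplicative Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrimination-free premiums can be computed from a noisy copy of the sensitive attribute if the noise is known. For unknown noise, the existing guarantee requires an anchor point, that is, a covariate value that reveals the attribute. We show that no anchor is needed when a $K$-valued attribute enters the expected loss as a multiplicative factor. Suppose that the noise is an unknown invertible channel acting on the attribute alone, and that the base tariff is continuous on a connected covariate support. Then the price that averages over the attribute's marginal law is always identified, even when the noise and the group factors are not.

We also determine the statistical cost, for bounded claims and model parameters. For log-linear tariffs with a covariate density bounded below on $[0,1]^m$, the minimax error is of order $n^{-1/(2K)}$. If the base tariff, the group propensities and this density are $s$-Hölder, the minimax $L^2$ error is $n^{-s/\kappa}$ up to a logarithmic factor, where
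$$\kappa=\max\{\,2s+m,\;\;2Ks+1,\;\;Ks+Km/4+1/2\,\}.$$
The lower bounds already hold for randomized response whose rate is known to be one of two numbers.

*Keywords: Discrimination-free premium; Randomized response; Misclassification; Identification; Minimax rates*

## 1 Introduction

Removing a protected attribute from a rating model does not remove its influence, because other rating factors act as proxies for it. The discrimination-free price of Lindholm et al. (2022) corrects for this by fitting expected losses with the attribute and then averaging it out. The correction therefore needs a variable that insurers often see only after privatization or misreporting.

Zhang, Liu and Shi (2025) showed how to compute this price from randomized responses. When the noise rate is unknown, they estimate it at an anchor point. They also assume that the resulting estimator of a noise-dependent constant is sub-exponential and nearly unbiased. An anchor is a strong requirement: for some policyholders, the permitted rating factors must determine sex or ethnicity with certainty. This leaves two questions. Can the price be learned without an anchor? If so, what does ignorance of the noise cost?

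Some structure is necessary (Appendix A). We answer both questions for multiplicative tariffs, in which each group's expected loss is a group factor times a common base tariff. This is the structure of a log-link model in which the sensitive attribute is a main effect. The other covariates may interact arbitrarily.

Our approach does not recover the noise. It rests on the observation that, if two models explain the same data, the ratio of their prices is an eigenvalue of one fixed $K\times K$ matrix. A continuous ratio must then be constant, and the constant turns out to be one. We develop this observation into three results.

1. **Identification.** A continuous multiplicative tariff on a connected support has an identified price, for every invertible noise matrix and all group propensities (Theorem 4.2).
2. **Estimation.** Under the conditions in the abstract, we attain error $n^{-1/(2K)}$ for log-linear tariffs and $(n/\log n)^{-s/\kappa}$ for Hölder models (Theorems 4.3 and 4.5). At each fixed Hölder model, the second estimator also attains the ordinary regression rate.
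3. **Optimality.** Both exponents are optimal for every $K\ge2$, even when the noise is randomized response with a single unknown rate (Theorem 4.7).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results and Section 5 concludes. The appendices discuss the assumptions and give the proofs.

## 2 Relation to Existing Literature

### 2.1 Algorithmic Fairness with Noisy Attributes

Lamy et al. (2019) and Mozannar et al. (2020) enforce group fairness constraints using corrupted attributes. When noise rates are needed, they are usually assumed known or estimated by methods from the label-noise literature. Those methods use anchors (Patrini et al., 2017) or sufficiently scattered class probabilities (Li et al., 2021). Our propensities may stay in an arbitrarily small part of the simplex.

### 2.2 Fairness in Insurance Pricing

The pricing rule is due to Lindholm et al. (2022). The data setting and the unknown-noise problem are due to Zhang, Liu and Shi (2025), the closest earlier work. They allow a separate score function for each group, which our rate theorems do not. In exchange, we remove the anchor, the assumptions on the noise estimator, and the restriction to randomized response. Xin, Hooker and Huang (2026) study the bias that misclassified race causes in regression audits.

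### 2.3 Learning Under Measurement Error

Regressions with a misclassified regressor have been identified through instruments (Mahajan, 2006; Hu, 2008) and through restrictions on the response distribution (Chen, Hu and Lewbel, 2008; Hahn and Xia, 2016). The matrix $T\Gamma T^{-1}$ used below is familiar from Hu's eigendecomposition method.

The closest identification ideas are those of Lewbel (2007) and Ben-Moshe, D'Haultfœuille and Lewbel (2017). Lewbel uses a variable that shifts a binary treatment but not its effect, and Ben-Moshe et al. exploit additive separability. Both impose rank or relevance conditions. Miao, Geng and Tchetgen Tchetgen (2018) identify a causal effect without identifying the error mechanism, using two proxies and a rank condition. Vollmer, Pfister and Weichwald (2026) treat a single proxy under a completeness condition on its mechanism.

We use one proxy and conditional means only, and we place no relevance condition on the covariates. To our knowledge, neither this identification result nor the minimax rates were known. A similar gap between pointwise and minimax rates occurs in finite mixtures (Heinrich and Kahn, 2018). Borrowed proof techniques are credited where they are used.

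## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

Let $X\in\mathbb R^m$ be the non-sensitive attributes, $D\in\{1,\dots,K\}$ the sensitive attribute with $K\geq 2$, and $Y$ the integrable loss.

**Definition 3.1.** The *best-estimate price* is $\mu(x,k)=\mathbb E[Y\mid X=x,D=k]$. The *discrimination-free price* is
$$h^*(x)=\sum_{k=1}^K\mu(x,k)\,\mathbb P(D=k).$$

We use the marginal law of $D$ as the reference distribution throughout.

### 3.2 Data Setting with Privatized Sensitive Attributes

The insurer supplies $(X_i,Y_i)$ to a trusted third party (TTP), which holds noisy attributes $S_i\in\{1,\dots,K\}$. The $n$ triples are i.i.d. Given $D$, the variable $S$ is independent of $(X,Y)$. The matrix $T_{jk}=\mathbb P(S=j\mid D=k)$ is invertible and unknown. Randomized response is the special case
$$T_\lambda=\lambda I+\tfrac{1-\lambda}{K}\mathbf 1\mathbf 1^\top,\qquad 0<\lambda<1,$$
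in which the true value is reported with probability $\pi=\lambda+(1-\lambda)/K$. Note that $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$.

Let $Z\in\{0,1\}^K$ be the indicator vector of $S$. Write $e(x)=(\mathbb P(D=k\mid X=x))_k$ for the propensities, and $q(x)=\mathbb E[Z\mid X=x]=Te(x)$.

### 3.3 Inference Problem

The TTP must estimate $h^*$ without knowing $T$. Identification uses only the first of the following assumptions.

**Assumption A (Multiplicative tariff).** $\mu(x,k)=g(x)\gamma_k$ with $g>0$ and $\gamma_k>0$.

We normalize $\sum_k\gamma_k\mathbb P(D=k)=1$, so that $h^*=g$. Put $\Gamma=\operatorname{diag}(\gamma)$ and $A=T\Gamma T^{-1}$.

**Assumption B (Boundedness).** $Y\in[0,1]$, $1/L\le g\le L$, and $A\in\mathcal A:=\{A':\|A'\|\le L,\ \|A'^{-1}\|\le L\}$.

The condition on $A$ holds for some $L$ whenever $\|T^{-1}\|$, $\gamma_k$ and $1/\gamma_k$ are bounded.

**Assumption C (Smoothness).** $X$ takes values in $[0,1]^m$ and has a density $f\ge1/L$. The functions $f,g,e_1,\dots,e_K$ have $C^s$ norm at most $L$.

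Here $s>0$. The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the highest ones, with exponent $s+1-\lceil s\rceil$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for Lebesgue norms on $[0,1]^m$, and $|U|$ for Lebesgue measure. Unless stated otherwise, constants $C,c>0$ depend only on $K,L,m,s$.

## 4 Discrimination-free Pricing with Unknown Noise Rates

### 4.1 Identification of the Price

For a $K\times K$ matrix $M$, let $\chi_M(t)=\det(tI-M)$, and let adj denote the adjugate.

**Lemma 4.1.** *Under Assumption A,*
$$\mathbb E[YZ\mid X]=g(X)\,A\,q(X),\qquad \mathbf 1^\top A\,\mathbb E Z=1.\tag{1}$$
*Moreover, for every $M$, $t$ and $x$,*
$$\chi_M(t)=\mathbf 1^\top\operatorname{adj}(tI-M)\,(tI-M)\,q(x).\tag{2}$$

**Theorem 4.2.** *Let two models satisfying Assumption A, with prices $g$ and $g'$, induce the same law of $(X,Y,S)$. Then $g'(X)/g(X)$ takes at most $K$ values almost surely. It equals one almost surely under either of the following conditions:*

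*(i) the support of $X$ is connected and $g,g'$ are continuous on it;*

*(ii) the support of $e(X)$ contains $K+1$ vectors, any $K$ of which are linearly independent.*

**Remark 1.** Part (i) asks nothing of the propensities. It includes cases, such as constant $e$, in which $T$ and $\gamma$ cannot be recovered. Part (ii) also applies to purely categorical rating factors.

### 4.2 Pricing with a Hypothesis Class

Let $\mathcal G$ be a class of functions with values in $[1/L,L]$. Define the test functions
$$\Phi=\big\{g_1^{-1}(g_2/g_1)^j\,\mathbb 1\{g_2\le tg_1\}:\ g_1,g_2\in\mathcal G,\ 0\le j<K,\ t>0\big\}.$$
With $\mathbb E_n$ the sample mean, the TTP chooses $(\hat g,\hat A)\in\mathcal G\times\mathcal A$ to minimize, to within $1/n$,
$$\hat Q(g',A')=\big|\mathbf 1^\top A'\,\mathbb E_nZ-1\big|+\sup_{\phi\in\Phi}\big\|\mathbb E_n\big[\phi(X)\,(YI-g'(X)A')Z\big]\big\|.\tag{3}$$
Let $\mathfrak R_n=\mathbb E\sup_u|n^{-1}\sum_i\sigma_iu(X_i)|$ be the Rademacher complexity of $\Phi\cup\{\phi g':\phi\in\Phi,\ g'\in\mathcal G\}$. We adopt the usual measurability conventions.

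**Theorem 4.3.** *Suppose that Assumptions A and B hold and $g\in\mathcal G$. The propensities are arbitrary.*

*(i) With probability at least $1-\alpha$, there is a set $\Lambda$ of at most $K$ real numbers such that*
$$\mathbb E_X\operatorname{dist}\big(\hat g(X)/h^*(X),\Lambda\big)^K\le C\Big(\mathfrak R_n+\sqrt{\log(2/\alpha)/n}\Big).$$

*(ii) Let $X\in[0,1]^m$ have density at least $1/L$. Let $\mathcal G$ consist of the functions $\exp(\theta_0+\theta^\top x)$ with values in $[1/L,L]$ on this cube. Then*
$$\mathbb E\|\hat g-h^*\|_\infty\le Cn^{-1/(2K)}.$$

### 4.3 Pricing with a Nonparametric Base Tariff

For Hölder models, we search over the matrix $A$ alone. Put $a=fq$ and $b=f\,\mathbb E[YZ\mid X=\cdot\,]$, so that $b=gAa$ by (1). For $A'\in\mathcal A$, define the residual
$$\rho_{A'}=(\mathbf 1^\top a)\,A'^{-1}b-(\mathbf 1^\top A'^{-1}b)\,a .$$
It vanishes at $A'=A$. We test it through the integrals
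$$I(U,\nu,A')=\int_U a^\nu\rho_{A'},$$
where $a^\nu$ ranges over the monomials of degree $K-1$ in the coordinates of $a$. Each coordinate of $I(U,\nu,A')$ is a linear combination of integrals of monomials of degree $K+1$ in $(a,b)$, with known and bounded coefficients. The next lemma estimates such integrals.

**Lemma 4.4.** *Let $X\in[0,1]^m$ have density $f\le L$. For $j\le p$, let $u_j=f\,\mathbb E[W_j\mid X=\cdot\,]$, where $|W_j|\le1$ is observed and $\|u_j\|_{C^s}\le L$. Let $N\ge1$ and $N^{-2/m}\le w\le N^{-1/m}$. For every measurable $U\subseteq[0,1]^m$, there is an estimator of $\int_U\prod_{j\le p}u_j$, based on $p$ independent samples of size at least $c_0N$, with*
$$|\text{bias}|\le Cw^{2s}|U|,\qquad \text{variance}\le \frac{C|U|}{N^2w^m}.$$
*Here $C$ may also depend on $p$ and $c_0$.*

With $\kappa=\max\{2s+m,\ 2Ks+1,\ Ks+Km/4+1/2\}$, set
$$N=\frac n{\log n},\qquad \varepsilon_n=N^{-s/(2s+m)},\qquad \delta_n=N^{-s/\kappa},\qquad \omega(U)=\delta_n^K|U|+\delta_n^{K+1/(2s)}|U|^{1/2}.$$

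**Algorithm 1 (Anchor-free pricing).**

*Insurer input:* $\{X_i,Y_i\}$. *TTP input:* $\{S_i\}$, $s$, $L$.

1. On the first half of the data, estimate $a,b$ by empirical projection onto piecewise polynomials of degree less than $s$, on a grid with side of order $N^{-1/(2s+m)}$. Put $\hat f=\max(\mathbf 1^\top\hat a,1/L)$ and $\hat q=\hat a/\hat f$. Let $\hat\rho_{A'}$ be the plug-in residual.
2. Let $\mathcal U$ consist of the sets $\{x:t<v^\top\hat q(x)\le t'\}$ of positive measure, where $t$, $t'$ and the coordinates of $v$ lie in $n^{-1}\mathbb Z\cap[-n,n]$.
3. Split the second half into $\lceil C\log n\rceil$ equal batches. For each $U\in\mathcal U$ and each monomial of degree $K+1$ in $(a,b)$, apply Lemma 4.4 in every batch with $w=\min\{N^{-1/m},\delta_n^{K/(2s)}\}$, and take the median. Combine the medians linearly to obtain $\hat I(U,\nu,A')$.
4. Choose $\hat A\in\mathcal A$ to minimize
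$$\frac{\|\hat\rho_{A'}\|_\infty}{\varepsilon_n}+\max_{U,\nu}\frac{\|\hat I(U,\nu,A')\|}{\omega(U)}.$$

*TTP output:* $\hat h=\big(\mathbf 1^\top\hat A\int\hat a\big)\,\mathbf 1^\top\hat A^{-1}\hat b/\hat f$, clipped to $[0,L]$.

**Theorem 4.5.** *Under Assumptions A–C, Algorithm 1 has the following properties for all $n\geq C$.*

*(i) Uniformly over all models, $\mathbb E\|\hat h-h^*\|_2\le C\,(n/\log n)^{-s/\kappa}$.*

*(ii) For each model $P$, there is a finite $C_P$, independent of $n$, such that $\mathbb E\|\hat h-h^*\|_\infty\le C_P\,(n/\log n)^{-s/(2s+m)}$.*

**Remark 2.** The rate in (ii) is the optimal sup-norm rate for ordinary regression (Stone, 1982). It holds at every model, with no nondegeneracy condition. The next subsection shows that $C_P$ is unbounded over the class whenever $\kappa>2s+m$ and $L$ is large.

### 4.4 The Cost of an Unknown Noise Rate

If $M-I$ is nilpotent, then $\chi_M(1+y)=y^K$. A relative pricing error $y$ may then leave a trace of only $y^K$ in the data. The next lemma shows that two randomized response mechanisms produce this degeneracy for every $K$, although they differ in just one parameter.

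**Lemma 4.6.** *Let $K\ge2$, let $\beta>0$ be sufficiently small, and put $R=T_{1-K\beta}$. For $(y,\delta)$ near the origin, there exist*

- *diagonal matrices $\Gamma_\delta,\Gamma'_\delta$ with diagonal entries in $[0.9,1.1]$,*
- *strictly positive probability vectors $e_\delta(y)$, and*
- *vectors $v_\delta(y)$ with $\mathbf 1^\top v_\delta(y)=0$,*

*all smooth in $(y,\delta)$, such that*
$$\Gamma_\delta^{-1}R^{-1}\Gamma'_\delta R\,e_\delta(y)=(1+y)\big\{e_\delta(y)+y^{K-1}(y-\delta)\,v_\delta(y)\big\}.\tag{4}$$

**Theorem 4.7.** *Fix $K\ge2$, $m\ge1$, $s>0$ and $\lambda\in(0,1)$. For every $\lambda'<\lambda$ sufficiently close to $\lambda$, there are $L_0,c>0$ such that the following holds for $L\ge L_0$ and all large $n$. Consider only models satisfying Assumptions A and B in which $X$ is uniform on $[0,1]^m$, $Y$ is binary, all $e_k\ge c$, and $T\in\{T_\lambda,T_{\lambda'}\}$.*

*(i) Over such models with log-linear $g$, $\ \inf_{\hat h}\sup\mathbb E\|\hat h-h^*\|_2\ge cn^{-1/(2K)}$.*

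*(ii) Over such models satisfying Assumption C, $\ \inf_{\hat h}\sup\mathbb E\|\hat h-h^*\|_2\ge cn^{-s/\kappa}$.*

**Remark 3.** Any polynomial loss in (ii) is caused by the unknown rate. If $T$ were revealed, the formulas $\mu(\cdot,k)=(T^{-1}b)_k/(T^{-1}a)_k$ and $\mathbb P(D=k)=(T^{-1}\int a)_k$ would give plug-in error $O(\varepsilon_n)$ on these models. Comparing $\kappa$ with $2s+m$ gives the following classification.

| Number of groups | Unknown noise leaves the minimax exponent unchanged |
|---|---|
| $K=2$ | if and only if $m\ge 2s+1$ |
| $K=3$ | if and only if $m\ge 4s+2$ |
| $K\ge4$ | never |

## 5 Conclusion

For continuous multiplicative tariffs on a connected support, one invertibly corrupted copy of the sensitive attribute determines the discrimination-free price. Under our boundedness and smoothness conditions, unknown noise does not slow convergence at any fixed model. Its worst-case cost, however, grows quickly with the number of groups, so disclosing the noise rate is valuable when guarantees must be uniform.

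Our estimators use known smoothness and boundedness constants, and we make no claim about their computational efficiency. Adaptation to $s$ and the exact logarithmic factor in Theorem 4.5(i) remain open.

## Appendix A Deferred Discussion on Assumptions

### A.1 Why Restrictions Are Needed

Take $K=2$ and $T=T_\lambda$, and code $D,S$ as $\pm1$. Write $\bar s(x)=\mathbb E[S\mid X=x]$. Without Assumption A, every $\lambda>\operatorname{ess\,sup}|\mathbb E[S\mid X,Y]|$ is compatible with the data: set $\mathbb E[D\mid X,Y]=\mathbb E[S\mid X,Y]/\lambda$. The corresponding price is
$$h^*(x)=\mathbb E[Y\mid X=x]-\frac{\operatorname{Cov}(Y,S\mid X=x)\,(\bar s(x)-\mathbb ES)}{\lambda^2-\bar s(x)^2},$$
which in general depends on $\lambda$.

Continuity cannot be dropped from Theorem 4.2(i) either. In Step 1 of Appendix B.6, a nonconstant function $y$ with values in $\{0,\delta\}$ gives two multiplicative models with the same observable law and different prices.

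### A.2 Group-Specific Linear Scores

For two groups, identification extends to separate linear score functions.

**Proposition A.1.** *Let $K=2$, let $T=T_\lambda$ with $\lambda$ unknown, and let $X$ have a density. Then $h^*$ is identified among models in which both group means are affine in $x$.*

*Proof.* With the coding above, write $\mu(x,d)=\mu_0(x)+d\mu_1(x)$. Then
$$\mathbb E[Y\mid X]=\mu_0+\bar s\mu_1/\lambda,\qquad \mathbb E[YS\mid X]=\bar s\mu_0+\lambda\mu_1,\qquad h^*=\mu_0+(\mathbb ES)\mu_1/\lambda.$$
For two observationally equivalent models, let $\Delta_0,\Delta_1,\Delta_2$ be the differences in $\mu_0$, $\mu_1/\lambda$ and $\lambda\mu_1$. These affine functions satisfy $\Delta_0=-\bar s\Delta_1$ and $\Delta_2=-\bar s\Delta_0$ almost surely. Hence $\Delta_0^2=\Delta_1\Delta_2$ as polynomials.

If $\Delta_1\equiv0$, then $\Delta_0\equiv0$. Otherwise, unique factorization and a comparison of degrees give $\Delta_0=t\Delta_1$ for a constant $t$, so $\bar s=-t$ almost surely. In both cases the price difference $\Delta_0+(\mathbb ES)\Delta_1$ vanishes. ∎

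## Appendix B Deferred Proofs

### B.1 Lemma 4.1 and Theorem 4.2 Proofs

Conditional independence gives $\mathbb E[YZ\mid X]=gT\Gamma e=gAq$. Since $\mathbf 1^\top T=\mathbf 1^\top$, we have $\mathbf 1^\top A\,\mathbb EZ=\sum_k\gamma_k\mathbb P(D=k)=1$. Identity (2) follows from $\operatorname{adj}(B)B=\det(B)I$ and $\mathbf 1^\top q=1$. This proves the lemma.

For the theorem, put $r=g'/g$ and $M=A'^{-1}A$. By (1), $Mq(X)=r(X)q(X)$ almost surely. As $q\neq0$, the ratio $r(X)$ is an eigenvalue of $M$.

If $r$ is almost surely a constant $r_0$, then $Aq=r_0A'q$. Taking expectations and multiplying by $\mathbf 1^\top$ gives $r_0=1$. It therefore suffices to show that $r$ is constant.

Under (i), the set on which $r$ is an eigenvalue is closed in the support and has full probability, so it is the whole support. A continuous function from a connected set to a finite set is constant.

Under (ii), suppose that $r$ is not constant. Let $V_1$ be one real eigenspace of $M$ and $V_2$ the sum of the others. Both are nonzero, $\dim V_1+\dim V_2\le K$, and $V_1\cup V_2$ contains the support of $Te(X)$. Each $V_i$ is proper, so it contains the images of at most $\dim V_i$ of the $K+1$ given vectors. This is a contradiction. ∎

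### B.2 Theorem 4.3 Proof

**Step 1: Uniform convergence.** Let $Q$ be the population version of (3), and write $\bar Q=Q(\hat g,\hat A)$. Lemma 4.1 gives $Q(g,A)=0$, so
$$\bar Q\le2\sup|\hat Q-Q|+1/n.$$
The coordinates of $Z$ and $YZ$ lie in $[0,1]$, and the class defining $\mathfrak R_n$ is uniformly bounded and contains the constant one. Symmetrization and contraction give $\mathbb E\bar Q\le C\mathfrak R_n+1/n$. By McDiarmid's inequality, $\bar Q\le C(\mathfrak R_n+\sqrt{\log(2/\alpha)/n})$ with probability at least $1-\alpha$.

**Step 2: The characteristic polynomial.** Put $r=\hat g/g$ and $M=\hat A^{-1}A$. Choosing $g_1=g$ and $g_2=\hat g$ in $\Phi$ gives
$$\big\|\hat A\,\mathbb E_X\big[r^j\mathbb 1\{r\le t\}(M-rI)q\big]\big\|\le\bar Q\qquad(0\le j<K,\ t>0).\tag{5}$$
The matrix $\operatorname{adj}(rI-M)$ is a polynomial of degree $K-1$ in $r$ with bounded coefficients. By (2), $|\mathbb E_X[\mathbb 1\{r\le t\}\chi_M(r)]|\le C\bar Q$ for every $t$.

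The real roots of $\chi_M$ divide the line into at most $K+1$ intervals, on each of which it has one sign. Hence $\mathbb E_X|\chi_M(r)|\le C\bar Q$. Let $\Lambda$ be the set of real parts of the eigenvalues of $M$. Then $|\chi_M(r)|\ge\operatorname{dist}(r,\Lambda)^K$, which proves (i).

**Step 3: Log-linear tariffs.** Now $r=\exp(v_0+v^\top x)\in[L^{-2},L^2]$. Along some coordinate, $r$ is monotone with slope at least $L^{-2}\|v\|_\infty$ in absolute value. It follows that $\operatorname{dist}(r,\Lambda)\ge\|v\|_\infty/(4KL^2)$ on at least half of the cube. Step 2 gives $\|v\|_\infty\le C\bar Q^{1/K}$, so the oscillation of $r$ is at most $C\bar Q^{1/K}$.

Taking $j=0$ and $t=L^2$ in (5), and using (1), gives $|1-\mathbf 1^\top\hat A\,\mathbb E_X[rq]|\le C\bar Q$. Also $|1-\mathbf 1^\top\hat A\,\mathbb E_Xq|\le\bar Q$. Since $\bar Q$ is bounded, these facts imply $\|r-1\|_\infty\le C\bar Q^{1/K}$.

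The class defining $\mathfrak R_n$ consists of bounded exponentials of affine functions multiplied by indicators of half-spaces. It is a VC-subgraph class, so $\mathfrak R_n\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Jensen's inequality gives (ii). ∎

### B.3 Lemma 4.4 Proof

Truncating a multiresolution expansion is the method of Kerkyacharian and Picard (1996) and Robins et al. (2008) for cubic and higher-order functionals. We need a version whose errors scale with $|U|$.

**Step 1: Expansion.** Round $N^{-1/m}$, $(N^{-1/m}w)^{1/2}$ and $w$ down to powers of two, obtaining $w_0\ge w_1\ge w_2$. With $\theta=(Nw^m)^{-1/2}\ge1$, we have $1/(Nw_i^m)\le C\theta^i$.

Let $\Pi_i$ be the orthogonal projection in $L^2[0,1]^m$ onto piecewise polynomials of degree less than $s$ on the grid of side $w_i$. Its kernel satisfies $\int\Pi_i(x,x')^2dx'\le Cw_i^{-m}$, and Taylor's theorem gives $\|u_j-\Pi_iu_j\|_\infty\le Cw_i^s$. The orthogonal projections
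$$\Delta_0=\Pi_0,\qquad\Delta_1=\Pi_1-\Pi_0,\qquad\Delta_2=\Pi_2-\Pi_1,\qquad\Delta_3=I-\Pi_2$$
therefore satisfy $\|\Delta_0u_j\|_\infty\le C$ and $\|\Delta_iu_j\|_\infty\le Cw_{i-1}^s$ for $i\ge1$.

Expand the target into $4^p$ terms $\int_U\prod_jv_j$, where $v_j=\Delta_{i_j}u_j$. In each term, relabel the factors so that $i_1\ge\dots\ge i_p$.

**Step 2: Bias.** Discard a term if $i_2+\dots+i_p\ge3$. There are three cases.

- If $i_2=3$, the integrand is $O(w_2^{2s})$.
- If $i_2=2$ and $i_3\ge1$, it is $O(w_1^{2s}w_0^s)$.
- If $i_2=i_3=i_4=1$, it is $O(w_0^{4s})$.

Each bound is $O(w^{2s})$, because $w_0^2\le N^{-2/m}\le w$.

**Step 3: Variance.** In a retained term, $i_j\le2$ for $j\ge2$. For these $j$, let $\hat v_j(x)$ be the mean of $W_j\Delta_{i_j}(x,X)$ over sample $j$. It is unbiased for $v_j(x)$, and $\mathbb E\hat v_j(x)^2\le C\theta^{i_j}$. Put
$$G_j=\mathbb 1_U\prod_{l<j}v_l\prod_{l>j}\hat v_l.$$
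Estimate the term by the mean of $W_1(\Delta_{i_1}G_1)(X)$ over sample 1. By independence and self-adjointness, this estimator is unbiased.

After samples $1,\dots,j-1$ are averaged out, the estimator becomes the mean of $W_j(\Delta_{i_j}G_j)(X)$ over sample $j$. Given the later samples, this mean has variance at most $CN^{-1}\|G_j\|_2^2$. Moreover,
$$\mathbb E\|G_j\|_2^2\le C|U|\,\theta^{i_2+\dots+i_p}\le C|U|\,\theta^2.$$
Summing these $p$ conditional variances, and then over the boundedly many terms, gives total variance at most $C|U|\theta^2/N=C|U|/(N^2w^m)$. ∎

### B.4 Theorem 4.5 Proof

**Step 1: A high-probability event.** The coordinates of $a$ and $b$ have bounded $C^s$ norms. Bernstein's inequality and a union bound over grid cells give, with probability at least $1-1/n$,
$$\|\hat a-a\|_\infty+\|\hat b-b\|_\infty+\|\hat q-q\|_\infty\le C\varepsilon_n.$$
The bandwidth $w$ of Algorithm 1 is admissible in Lemma 4.4 because $\kappa\ge Km/4$. It satisfies $w^{2s}\le\delta_n^K$ and
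$$N^{-2}w^{-m}=\max\{N^{-1},\,N^{-2+Km/(2\kappa)}\}\le N^{-(2Ks+1)/\kappa}=\delta_n^{2K+1/s}.$$
The inequality uses the second and third terms in the definition of $\kappa$.

Condition on the first half of the data. By Chebyshev's inequality, each batch estimate has error at most $C\omega(U)$ with probability at least $3/4$. There are polynomially many sets $U$. By Hoeffding's inequality, all medians have this accuracy with probability at least $1-1/n$, provided the constant in the number of batches is large enough.

We work on the intersection of these two events. Its complement contributes $O(1/n)$ to the risk. The criterion in Algorithm 1 then differs from its population version by at most $C$, uniformly over $\mathcal A$. The population version vanishes at $A$. Therefore
$$\|\rho_{\hat A}\|_\infty\le C\varepsilon_n,\qquad\|I(U,\nu,\hat A)\|\le C\omega(U)\quad\text{for all }U\in\mathcal U\text{ and all }\nu.\tag{6}$$

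**Step 2: Reduction to a ratio.** Put $M=\hat A^{-1}A$, $r=\mathbf 1^\top Mq$ and $\bar r=\int r$. Then $\|r\|_{C^s}\le C$ and
$$\rho_{\hat A}=f^2g\,(M-rI)q.\tag{7}$$
Before clipping, $\hat h$ is uniformly within $C\varepsilon_n$ of $(\mathbf 1^\top\hat A\,\mathbb EZ)\,gr$.

By (6) and (7), $\|(M-rI)q\|_\infty\le C\varepsilon_n$. Multiplying by $\mathbf 1^\top\hat A$, averaging over $X$ and using (1) gives $|1-\mathbf 1^\top\hat A\,\mathbb E_X[rq]|\le C\varepsilon_n$. Hence $|1-\bar r\,\mathbf 1^\top\hat A\,\mathbb EZ|\le C(\varepsilon_n+\|r-\bar r\|_1)$, and
$$|\hat h(x)-h^*(x)|\le C\big(\varepsilon_n+|r(x)-\bar r|+\|r-\bar r\|_1\big).\tag{8}$$

**Step 3: The ratio is rarely far from the spectrum.** Let $\Lambda$ be the set of real parts of the eigenvalues of $M$, and put $E_u=\{x:\operatorname{dist}(r(x),\Lambda)\ge u\}$. We claim that, for a sufficiently large constant $C_1$,
$$|E_u|\le C\delta_n^{2K+1/s}u^{-2K}\qquad(u\ge C_1\delta_n).\tag{9}$$
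By (2) and (7),
$$f^{K+1}g\,\chi_M(r)=-\mathbf 1^\top\operatorname{adj}\big((\mathbf 1^\top Ma)I-(\mathbf 1^\top a)M\big)\,\rho_{\hat A}.$$
The entries of this adjugate are homogeneous polynomials of degree $K-1$ in $a$ with bounded coefficients. Thus (6) gives
$$\Big|\int_Uf^{K+1}g\,\chi_M(r)\Big|\le C\omega(U)\qquad(U\in\mathcal U).\tag{10}$$

Both $r$ and $\Lambda$ are bounded, so we may assume $u\le C$. The set $E_u$ is a union of at most $K+1$ sets $r^{-1}[y_1,y_2]$, where $[y_1,y_2]\subseteq[-C,C]$ is at distance at least $u$ from $\Lambda$. Consider one of these sets with positive measure.

Choose a grid vector $v$ nearest to $M^\top\mathbf 1$. Since $\varepsilon_n\le\delta_n$, we have $\|v^\top\hat q-r\|_\infty\le C\varepsilon_n\le u/8$. Choose grid points $t\in(y_1-u/4,\,y_1-u/8)$ and $t'\in(y_2+u/8,\,y_2+u/4)$. The resulting $U\in\mathcal U$ satisfies
$$r^{-1}[y_1,y_2]\subseteq U\subseteq r^{-1}[y_1-u/2,\ y_2+u/2].$$
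On $U$, the function $\chi_M(r)$ has one sign and modulus at least $(u/2)^K$. By (10),
$$u^K|U|\le C\big(\delta_n^K|U|+\delta_n^{K+1/(2s)}|U|^{1/2}\big).$$
For large $C_1$, the first term on the right is absorbed into the left side. This proves (9).

**Step 4: Moving between eigenvalues takes space.** This step is in the spirit of the transition-layer bound of Modica and Mortola (1977).

Restrict $r$ to an axis-parallel line across the cube, and suppose that its oscillation there is $\Omega>4Ku$. Its range is an interval of length $\Omega$, so some point $x_0$ on the line has $\operatorname{dist}(r(x_0),\Lambda)\ge\Omega/(2K)$.

Within distance $c\,\Omega^{1/s}$ of $x_0$, the function changes by at most $\Omega/(4K)$. For $s\le1$, this is the Hölder condition. For $s>1$, apply the Landau–Kolmogorov inequality on $[0,1]$,
$$\|\phi'\|_\infty\le C\|\phi\|_\infty^{1-1/s}\|\phi\|_{C^s}^{1/s},$$
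to $\phi=r-r(x_0)$. Such a line therefore meets $E_u$ in length at least $cu^{1/s}$. By Fubini's theorem, the fraction of such lines in each direction is at most $Cu^{-1/s}|E_u|$.

Let $\xi,\xi'$ be independent uniform points of the cube. Join them by changing one coordinate at a time. Each of the $m$ segments lies on a uniformly distributed axis-parallel line. By (9),
$$\mathbb P\big(|r(\xi)-r(\xi')|>4Kmu\big)\le C(\delta_n/u)^{2K+1/s}\qquad(u\ge C_1\delta_n).$$
The exponent exceeds two, so integration gives $\|r-\bar r\|_2\le C\delta_n$. Together with (8), this proves (i).

**Step 5: A fixed model.** On the finite-dimensional space of $K\times K$ matrices, consider the linear maps
$$\mathcal L_1M=Mq-(\mathbf 1^\top Mq)\,q,\qquad \mathcal L_2M=\mathbf 1^\top Mq-\int\mathbf 1^\top Mq .$$
If $\mathcal L_1M=0$, then the continuous function $\mathbf 1^\top Mq$ takes values in the spectrum of $M$, so it is constant. Hence $\ker\mathcal L_1\subseteq\ker\mathcal L_2$. By finite dimensionality, $\|\mathcal L_2M\|_\infty\le C_P\|\mathcal L_1M\|_\infty$ for all $M$. Equations (6)–(8) now give (ii). ∎

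### B.5 Lemma 4.6 Proof

We construct a nilpotent matrix in the limit $\beta\to0$ and then perturb it. The perturbation follows the nilpotent-Jacobian method of Drew et al. (2000). In this proof, $c\in\mathbb R^K$ is a vector of parameters.

**Step 1: A limiting family.** For $p,c\in\mathbb R^K$, put $z_i=c_ip_i$ and
$$B_0=\operatorname{diag}(c)-z\mathbf 1^\top+\mathbf 1z^\top.$$
We impose the constraints
$$\sum_ip_i=1,\qquad\sum_ic_ip_i^2=0,\tag{11}$$
which imply $B_0p=0$.

Put $\Sigma_j=\sum_iz_i^j/(t+c_i)$ and $w_i=c_i/(t+c_i)$. The determinant formula for a rank-two update gives
$$\det(tI+B_0)=\prod_i(t+c_i)\,\big(1-\Sigma_1^2+\Sigma_0\Sigma_2\big).$$
Here $t\Sigma_0=\sum_i(1-w_i)$, $\Sigma_1=\sum_ip_iw_i$ and $\Sigma_2=\sum_ic_ip_i^2-t\sum_ip_i^2w_i$. Consequently,
$$\det(tI+B_0)-t^K=\prod_i(t+c_i)\Big\{F(t)+\Sigma_0\sum_ic_ip_i^2\Big\},\tag{12}$$
where
$$F(t)=1-\Big(\sum_ip_iw_i\Big)^2-\Big(\sum_i(1-w_i)\Big)\Big(\sum_ip_i^2w_i\Big)-\prod_i(1-w_i).$$

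**Step 2: Separating scales.** Set $c_i=\eta^{2(K-1-i)}$ for $i\le K-1$, and $t_j=\eta^{2(K-1-j)-1}$ for $1\le j\le K-2$. Consider the following $K+1$ equations in the $K+1$ unknowns $(p,c_K)$:
$$\text{(11)},\qquad\sum_ic_i=0,\qquad F(t_j)=0\quad(1\le j\le K-2).\tag{13}$$
For $c_K$ near $-1$, they extend smoothly to $\eta=0$, where $w_i(t_j)=\mathbb 1\{i>j\}$. At $\eta=0$ and for positive $p$, they are equivalent to $c_K=-1$, $p_{K-1}=p_K$ and
$$H_j:=\Big(\sum_{i>j}p_i\Big)^2+j\sum_{i>j}p_i^2=1\qquad(0\le j\le K-2).$$
The equation $H_{K-2}=1$ gives $p_{K-1}=p_K=(2K)^{-1/2}$. Proceed downward in $j$. At $p_{j+1}=0$, we have $H_j=H_{j+1}-\sum_{i>j+1}p_i^2<1$. As $p_{j+1}$ grows, $H_j$ increases to infinity with positive derivative. So $H_j=1$ determines a value $p_{j+1}>0$.

The Jacobian at this solution is block triangular. Its diagonal blocks are a nonzero entry for $c_K$, a block for $(p_{K-1},p_K)$ with rows proportional to $(1,-1)$ and $(1,1)$, and a nonzero entry for each remaining $p_{j+1}$. It is therefore nonsingular.

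By the implicit function theorem, we may fix a small $\eta>0$ for which (13) has a solution with $p>0$, all $c_i\ne0$, all $t_j+c_i\ne0$ and nonsingular Jacobian. By (12), the solution and the nonsingularity persist when each equation $F(t_j)=0$ is replaced by $\det(t_jI+B_0)=t_j^K$.

At this solution, $B_0$ has rank $K-1$. Indeed, if $B_0u=0$ and $\mathbf 1^\top u=0$, then $c_iu_i=-z^\top u$ for all $i$. Averaging with weights $p_i$ gives $z^\top u=-z^\top u$, and hence $u=0$.

**Step 3: Returning to randomized response.** We have $R=I+\beta(\mathbf 1\mathbf 1^\top-KI)$. Define
$$\Gamma=I-\beta\operatorname{diag}(z),\qquad\Gamma'=I-\beta\operatorname{diag}(z'),\qquad z_i'=\frac{(1-K\beta)p_iz_i}{(1-K\beta)p_i+\beta}.$$
Under (11), direct substitution gives $\Gamma'Rp=R\Gamma p$. Since $z_i'=z_i-\beta c_i+O(\beta^2)$, the matrix
$$B=\beta^{-2}\big(\Gamma^{-1}R^{-1}\Gamma'R-I\big)=\beta^{-1}\Gamma^{-1}\big(\operatorname{diag}(z)-R^{-1}\operatorname{diag}(z')R\big)$$
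extends smoothly to $\beta=0$, with value $B_0$. Under (11), $Bp=0$.

Since $\operatorname{tr}B_0=\sum_ic_i$, Step 2 lets us apply the implicit function theorem again. For $(\beta,\tau)$ near zero, it gives a smooth solution $(p,c_K)$ of
$$\text{(11)},\qquad\operatorname{tr}B=\tau,\qquad\det(t_jI+B)=t_j^{K-1}(t_j+\tau)\quad(1\le j\le K-2),$$
with $p>0$ and $\operatorname{rank}B=K-1$. The polynomial $\det(tI+B)-t^{K-1}(t+\tau)$ has degree at most $K-2$. It vanishes at the $K-1$ distinct points $0,t_1,\dots,t_{K-2}$, so it is identically zero.

Fix a small $\beta>0$ and take $\tau=\delta/\beta^2$. This defines $\Gamma_\delta$ and $\Gamma'_\delta$. The matrix $M_\delta=\Gamma_\delta^{-1}R^{-1}\Gamma_\delta'R-I$ has characteristic polynomial $y^{K-1}(y-\delta)$.

**Step 4: The propensity curve.** The kernel of $M_0$ is spanned by a positive probability vector $p$. Hence $\operatorname{adj}(-M_0)=p\xi^\top$ with $\xi\ne0$. Its trace $\xi^\top p$ is the coefficient of $y$ in $y^K$, which is zero. Since $\mathbf 1^\top p=1$, the vector $\xi$ is not a multiple of $\mathbf 1$.

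Choose $u$ with $\mathbf 1^\top u=0$ and $\xi^\top u=1$, and set
$$d=\mathbf 1^\top\operatorname{adj}(yI-M_\delta)u,\qquad e_\delta(y)=\frac{\operatorname{adj}(yI-M_\delta)u}{d},\qquad v_\delta(y)=-\frac{u}{(1+y)d}.$$
At the origin, $d=1$ and $e_0(0)=p$. These maps are therefore smooth nearby, and $e_\delta(y)$ is a positive probability vector. Finally, $(yI-M_\delta)e_\delta(y)=y^{K-1}(y-\delta)u/d$, which is (4). ∎

### B.6 Theorem 4.7 Proof

Constants may now depend on $\lambda$ and $\lambda'$. We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose that every model in a finite family has price at $L^2$ distance at least $\Delta$ from the price of a model $P'$. If a mixture of their $n$-sample laws has $\chi^2$ divergence at most one from that of $P'$, then the minimax error is at least $c\Delta$.

**Step 1: Two models.** Apply Lemma 4.6 with $1-K\beta=\lambda'/\lambda$, and put $T=T_{\lambda'}=T_\lambda R$. Let $y(x)$ be a small function, and abbreviate $e=e_\delta(y(x))$ and $v=v_\delta(y(x))$. Write $\gamma_k,\gamma_k'$ for the diagonal entries of $\Gamma_\delta,\Gamma'_\delta$. Take $X$ uniform and $Y$ Bernoulli, with the following specifications.

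| Model | Noise | Propensities | $\mu(x,k)$ |
|---|---|---|---|
| $P$ | $T_{\lambda'}$ | $e$ | $\tfrac12(1+y(x))\gamma_k$ |
| $P'$ | $T_\lambda$ | $Re$ | $\tfrac12\gamma'_k$ |

After normalization, both satisfy Assumptions A and B for large $L$, and their propensities are bounded below. The price of $P'$ is constant. The price of $P$ is $1+y(x)$ times a constant in $[0.45,0.55]$.

Both models have $q=Te$. By (4),
$$\mathbb E_P[YZ\mid X]=\tfrac12(1+y)T\Gamma_\delta e,\qquad\mathbb E_{P'}[YZ\mid X]=\tfrac12(1+y)T\Gamma_\delta\big\{e+y^{K-1}(y-\delta)v\big\}.\tag{14}$$
Since $Y$ is binary, these vectors and $q$ determine the densities $p,p'$ of $(X,Y,S)$. Thus $p'\ge c$ and $|p-p'|\le C|y^{K-1}(y-\delta)|$.

**Step 2: Log-linear tariffs.** Take $\delta=0$ and $1+y(x)=\exp(\tau x_1)$. The prices are at distance at least $c\tau$, and the $n$-sample divergence satisfies $1+\chi^2\le\exp(Cn\tau^{2K})$. Choosing $\tau=cn^{-1/(2K)}$ proves (i).

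**Step 3: A thin transition layer.** Let $\vartheta_0:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For small $\delta>0$, put
$$\ell=\delta^{1/s},\qquad\vartheta(x)=\vartheta_0\big((x_1-\tfrac12)/\ell\big),\qquad y=\delta\vartheta.$$
For any scale $w\le1$, a function whose derivatives of each order $i\le\lceil s\rceil$ are $O(w^{s-i})$ has bounded $C^s$ norm. This applies at scale $\ell$ to $y$ and to $e-e_\delta(0)$. Hence Assumption C holds for large $L$.

The prices are at distance at least $c\delta$. Moreover, $y^{K-1}(y-\delta)=\delta^K\psi$, where $\psi=\vartheta^{K-1}(\vartheta-1)$ vanishes outside the layer $\{\frac12\le x_1\le\frac12+\ell\}$. Therefore $1+\chi^2\le\exp(Cn\delta^{2K+1/s})$. This gives the lower bound $cn^{-s/(2Ks+1)}$.

**Step 4: Hiding the layer.** We cancel the remaining discrepancy on average by perturbing the tariff and the propensities with the same random signs. Correlated perturbations of this kind are used by Robins et al. (2009).

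Take a smooth $\varphi$ supported in $[-1,1]^m$ with $\sum_{j\in\mathbb Z^m}\varphi(x-j)^2=1$. Put
$$w=\delta^{K/(2s)}\le\ell,\qquad\zeta(x)=\delta^{K/2}\sum_j\sigma_j\,\varphi(x/w-j).$$
The $\sigma_j$ are independent uniform signs, and the sum runs over the indices whose bumps meet the layer. Then $\mathbb E_\sigma\zeta=0$ everywhere, and $\mathbb E_\sigma\zeta^2=\delta^K$ on the layer.

Let $P_\sigma$ have noise $T_{\lambda'}$, propensities $e+\zeta\psi v$, and means $\frac12(1+y)(1+\zeta)\gamma_k$. These propensities sum to one because $\mathbf 1^\top v=0$, and they are bounded below for small $\delta$. The derivative criterion of Step 3, now at scale $w$, shows that Assumptions A–C hold.

The price of $P_\sigma$ is constant on each of $\{x_1\le\frac14\}$ and $\{x_1\ge\frac34\}$, and the two values have ratio $1+\delta$. It is therefore at distance at least $c\delta$ from the price of $P'$.

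We have
$$\mathbb E_\sigma[e+\zeta\psi v]=e,\qquad\mathbb E_\sigma\big[(1+\zeta)(e+\zeta\psi v)\big]=e+\delta^K\psi v.$$
By (14), the density difference $d_\sigma=p_\sigma-p'$ has mean zero at every point. It is $O(\delta^{K/2})$ and vanishes outside the bumps. For independent copies $\sigma,\tilde\sigma$, the divergence of the mixture satisfies
$$1+\chi^2=\mathbb E\Big(1+\int\frac{d_\sigma d_{\tilde\sigma}}{p'}\Big)^n\le\mathbb E\exp\Big(n\sum_jV_j\Big),$$
where $V_j$ is the part of the integral with $x\in w(j+[0,1]^m)$.

At most $C\ell w^{-m}$ of the $V_j$ are nonzero. Each has mean zero, is bounded by $C\delta^Kw^m$, and depends only on the signs at the corners of its cell. Variables whose indices agree modulo two in every coordinate are therefore independent. Hölder's inequality over the $2^m$ parity classes, followed by Hoeffding's lemma, gives
$$1+\chi^2\le\exp\big(Cn^2\delta^{2K}w^m\ell\big)=\exp\big(Cn^2\delta^{2K+Km/(2s)+1/s}\big).$$
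This gives the lower bound $cn^{-s/(Ks+Km/4+1/2)}$.

**Step 5: Ordinary regression.** Take $\gamma_k\equiv1$, with $D$ uniform and independent of $(X,Y)$. Then $S$ is uninformative, and the problem is Hölder regression with binary responses. Its minimax $L^2$ error is at least $cn^{-s/(2s+m)}$ (Stone, 1982). The largest of the bounds in Steps 3–5 is $cn^{-s/\kappa}$, which proves (ii). ∎
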